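# The Exact Reach of the Distortion Transformation without Eigenvalue Equality, for Risk Aversion above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an investor with power utility and risk aversion $\gamma>1$ in a stochastic factor model. Avanesyan, Shkolnikov and Sircar linearized her Hamilton–Jacobi–Bellman equation for stock-factor correlation matrices $\rho$ with eigenvalue equality (EVE) structure, and proposed EVE approximations of other matrices. We determine how much this method can guarantee. Let $p_-\le p_+$ be the extreme eigenvalues of $\rho^T\rho$, and let $\beta=1-1/\gamma$. Whenever the linear equation with parameter $p_-$ has a classical Feynman–Kac solution with terminal value $1$, the resulting portfolio earns at least the fraction
$$G=1-\frac{\beta^2p_+(p_+-p_-)}{1-\beta p_-}$$
of the optimal logarithmic certainty equivalent. No Markov feedback rule that uses only the linearized equations and the true coefficients near the current state guarantees more. The markets that show this have three factors, one of which is a clock if only two Brownian motions drive the factors. If $\rho$ is not EVE, every other parameter and every EVE projection of $\rho$ guarantees strictly less. Beyond an explicit threshold, they can lose at an arbitrarily large rate while the Sharpe ratio stays bounded by one.

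## 1 Introduction

This paper asks how well one can invest in a general multi-factor market with the linear equations that solve the portfolio problem in a special class of such markets. The drifts and volatilities of the stocks depend on an observable diffusion, whose Brownian motion has correlation matrix $\rho$ with that of the stocks. The investor has power utility, and throughout her relative risk aversion $\gamma$ exceeds one.

In such a market the Merton problem [Mer71] leads to a non-linear Hamilton–Jacobi–Bellman (HJB) equation. With one factor, the distortion transformation of Zariphopoulou [Zar01] makes the equation linear. The same transformation yields forward performance processes (FPPs), whose optimal portfolios do not depend on a horizon [NT17]. Avanesyan, Shkolnikov and Sircar [ASS18] extended both constructions to any number of factors under the eigenvalue equality (EVE) condition $\rho^T\rho=pI$.

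An estimated correlation matrix will rarely be EVE. Accordingly, [ASS18, Section 6] proposes to project it onto the EVE matrices in the Frobenius norm, or to fit only $p$ by the midrange, mean or median of the eigenvalues of $\rho^T\rho$. These choices minimize matrix norms. Their cost to the investor when the true matrix is not EVE is not examined there.

The closest earlier results concern either the value function or one model at a time. For exponential utility, Frei and Schweizer [FS08] bound the value by distortion formulas built from bounds on the correlation, and Frei, Malamud and Schweizer [FMS11] obtain further bounds in several dimensions. Guasoni and Robertson [GR12] bound the finite-horizon loss of portfolios obtained from the exact ergodic HJB equation. Bichuch and Fouque [BF19] perturb a fixed model around perfectly correlated factors and show that the distortion portfolio has a second-order loss. We are not aware of an earlier bound for distortion portfolios that is uniform over models, or of a matching impossibility result.

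Our first main theorem (Theorem 2.3) shows that the portfolio formula of [ASS18], with the *smallest* eigenvalue as $p$, earns at least the fraction $G$ of the optimal logarithmic certainty equivalent. This requires only a classical Feynman–Kac solution of the linear equation. The constant does not depend on the factor dynamics, the dimension or the horizon.

Our second main theorem (Theorem 2.6) shows that $G$ cannot be improved. We construct markets that share all their linearized equations but call for opposite hedges. No Markov feedback rule based on these equations and on local knowledge of the coefficients does better than $G$ in all of them. Finally, Theorem 2.9 shows that the other EVE approximations are strictly worse, and locates the threshold at which their rate of loss becomes unbounded.

Section 2 contains the statements. Sections 3, 4 and 5 prove Theorems 2.3, 2.6 and 2.9, respectively. Section 6 applies the results to the approximations proposed in [ASS18].

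## 2 Main results

### 2.1 Model

Fix $\gamma>1$ and a $d_W\times d_B$ matrix $\rho$ with singular values in $[0,1]$. Let $p_-$ and $p_+$ be the smallest and largest eigenvalues of $\rho^T\rho$, and put
$$\beta=1-\frac1\gamma,\qquad c_\pm=1-\beta p_\pm,\qquad G=1-(1-c_+)\Big(1-\frac{c_+}{c_-}\Big). \tag{2.1}$$
This is the constant of the abstract. We have $1/\gamma\le c_+\le c_-\le1$ and $0<G\le1$, with $G=1$ exactly when $\rho$ is EVE.

Let $B$ and $B^\perp$ be independent standard Brownian motions of dimensions $d_B$ and $d_W$. Set $W=\rho B+\bar\rho B^\perp$, where $\bar\rho=(I-\rho\rho^T)^{1/2}$. A *market* consists of a bank account with zero interest rate, $n$ stocks and $k$ factors, with
$$\frac{dS^i_t}{S^i_t}=\big(\sigma(Y_t)^T(\lambda(Y_t)\,dt+dW_t)\big)_i,\qquad dY_t=\alpha(Y_t)\,dt+\kappa(Y_t)^TdB_t .$$
We write $\mathcal L_y$ for the generator of $Y$.

**Assumption 2.1.** The coefficients are continuous on a domain $D\subset\mathbb R^k$. The process $Y$ is a strong solution that starts at a deterministic point and stays in $D$. The vector $\lambda(y)$ and the columns of $\rho$ lie in the range of $\sigma(y)$.

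All markets below satisfy this assumption. A market is *smooth* if $D=\mathbb R^k$ and $\alpha,\kappa,\lambda,\sigma$ are bounded with bounded derivatives of all orders.

A portfolio $\pi$ is *admissible* if it is progressively measurable for $(B,B^\perp)$ and $\int_0^T|\sigma\pi|^2dt<\infty$ almost surely. Its wealth solves $dX^\pi/X^\pi=(\sigma\pi)^T(\lambda\,dt+dW)$ with $X_0^\pi=1$. We measure performance by the logarithmic certainty equivalent
$$C_T(\pi)=\frac1{1-\gamma}\log\mathbb E\big[(X_T^\pi)^{1-\gamma}\big],\qquad C_T^*=\sup_\pi C_T(\pi)\ge0 .$$
All portfolios that we construct are functions of $(t,Y_t)$. The results therefore also hold for the filtration of $(S,Y)$ used in [ASS18].

### 2.2 Distortion portfolios and their guarantee

**Definition 2.2.** An *EVE approximation* is a pair $(p,\tilde\rho)$ with $p\in[0,1]$ and either $\tilde\rho=\rho$ or $\tilde\rho^T\tilde\rho=pI$. With $c=1-\beta p$, its operator is
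$$\mathcal L=\mathcal L_y-\beta\lambda^T\tilde\rho\kappa\nabla-\frac{\beta c}{2}|\lambda|^2. \tag{2.2}$$
A positive $u\in C^{1,2}([0,T]\times D)$ with $\partial_tu+\mathcal Lu=0$ defines the *distortion portfolio*
$$\pi^u_t=\frac1\gamma\,\sigma^{-1}\Big(\lambda+\frac1c\,\tilde\rho\kappa\nabla\log u\Big)(t,Y_t), \tag{2.3}$$
where $\sigma^{-1}$ is the Moore–Penrose inverse.

These are the formulas of [ASS18, Theorems 2.11 and 5.1], where $\Gamma=-\beta$ and $q=1/c$. The two kinds of pairs correspond to fitting only $p$ and to replacing the whole matrix.

Writing $\mathcal E$ for the stochastic exponential, we call $u$ a *Feynman–Kac solution* if
$$u(0,Y_0)=\mathbb E\Big[\mathcal E\Big(-\beta\!\int\lambda^T\tilde\rho\,dB\Big)_T\,e^{-\frac{\beta c}2\int_0^T|\lambda|^2dt}\,u(T,Y_T)\Big]. \tag{2.4}$$
In a smooth market, the Feynman–Kac formula defines the unique bounded solution with $u(T,\cdot)=1$. It is smooth by the differentiability of stochastic flows, even if $\kappa^T\kappa$ is degenerate. We call its distortion portfolio the *Merton portfolio* of $(p,\tilde\rho)$.

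**Theorem 2.3.** *Let $\gamma>1$ and let Assumption 2.1 hold. Let $u$ be a Feynman–Kac solution for the pair $(p_-,\rho)$ such that $\log u(T,\cdot)$ is bounded. Then*
$$C_T(\pi^u)\ \ge\ G\,C_T^*-\operatorname{osc}\log u(T,\cdot),$$
*where $\operatorname{osc}=\sup-\inf$. In particular, $C_T(\pi^u)\ge G\,C_T^*$ if $u(T,\cdot)=1$.*

**Remark 2.4.** Neither ellipticity nor a bound on $\lambda$ is needed. The theorem also covers forward solutions $u=e^{-\zeta t}\psi(y)$, where $\mathcal L\psi=\zeta\psi$, provided that $\log\psi$ is bounded and (2.4) holds for all $T$. One horizon-free portfolio then meets the guarantee at all horizons, up to the fixed amount $\operatorname{osc}\log\psi$.

### 2.3 The limit of the method

One might hope to do better by letting $p$ depend on the state, or by combining solutions for many pairs $(p,\tilde\rho)$. The next definition allows for such procedures.

**Definition 2.5.** Two smooth markets are *twins* if they have the same $\alpha$, $\sigma$, $\lambda$ and $\kappa^T\kappa$, and the same $\kappa$ on $\{\lambda\ne0\}$.

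A *rule* assigns to each smooth market and horizon a Borel function $\Pi$, independent of $Y_0$, such that $\pi_t=\Pi(t,Y_t)$ is admissible. It is *EVE-based with radius $r<\infty$* if $\Pi(\cdot,y)$ is the same for any two twins whose coefficients agree on the closed ball of radius $r$ about $y$.

The *guarantee* of a rule is the infimum of $C_T(\pi)/C_T^*$ over all smooth markets, starting points and horizons with $C_T^*>0$.

Twins have the same operator (2.2) for every pair $(p,\tilde\rho)$ and every risk aversion. An EVE-based rule may thus use all solutions and eigenfunctions of all these operators. It may combine them in any way with the true coefficients near the current state.

**Theorem 2.6.** *Let $\gamma>1$ and $p_-<p_+$. For all $\varepsilon,r>0$ there are a $T_0$ and a family of twin markets with starting points that have the following property. For every EVE-based rule with radius $r$ and every $T\ge T_0$, some member of the family satisfies*
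$$C_T^*>0\qquad\text{and}\qquad C_T(\pi)\le(G+\varepsilon)\,C_T^* .$$
*The markets have three factors and $\sigma=I$. If $d_B\ge3$, then $\kappa^T\kappa=I_3$. If $d_B=2$, then $\kappa^T\kappa=\operatorname{diag}(1,1,0)$ and the third factor is a deterministic clock.*

Merton portfolios are EVE-based, so the two theorems give the exact answer.

**Corollary 2.7.** *For $\gamma>1$, the largest guarantee of an EVE-based rule is $G$. It is attained by the Merton portfolio of $(p_-,\rho)$.*

**Remark 2.8.** Theorem 2.6 concerns feedback functions of $(t,Y_t)$, which is the form of the portfolios in [ASS18]. It does not cover strategies that depend on wealth or on the past. Nor does it cover methods that use the field $\kappa^T\rho^T\rho\kappa$ on the whole state space, such as solving the non-linear HJB equation.

### 2.4 The other EVE approximations

For an EVE approximation, define
$$\Delta=\frac1{1-\beta p}\,\max_{|e|=1}\Big(\sqrt\beta\,|\tilde\rho e|-\beta\,\tilde\rho e\cdot\rho e\Big). \tag{2.5}$$

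**Theorem 2.9.** *Let $\gamma>1$ and let $\pi$ be the Merton portfolio of an EVE approximation $(p,\tilde\rho)$.*

*(i) If $p_-<p_+$ and $(p,\tilde\rho)\ne(p_-,\rho)$, then the guarantee of $\pi$ is strictly less than $G$.*

*(ii) If $\Delta>1/2$, then for every $M$ there are a smooth market with $|\lambda|\le1$ and $\kappa^T\kappa=I$, and a starting point, such that $C_T(\pi)\le-MT$ for all large $T$. In this market, the same holds for the forward portfolio of a positive periodic eigenfunction of $\mathcal L$.*

*(iii) If $\Delta<1/2$, then there is an $M$ such that $C_T(\pi)\ge-MT$ for all $T$, in all smooth markets with $|\lambda|\le1$ in which the columns of $\tilde\rho$ lie in the range of $\sigma$.*

## 3 Proof of Theorem 2.3 and bounds by drift scenarios

We use the familiar reading of risk-sensitive control as a game in which an opponent changes the drift of $B$ at an entropy cost (see, e.g., [BD98]). The facts we need are proved below. Put
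$$R=\sqrt\beta\,\rho,\quad\tilde R=\sqrt\beta\,\tilde\rho,\quad l=\sqrt\beta\,\lambda,\quad m=\sqrt{\gamma(\gamma-1)}\,\sigma\pi,\quad\Sigma=I-R^TR .$$
The spectrum of $\Sigma$ lies in $[c_+,c_-]$, and $\|m\|^2=|m|^2-|R^Tm|^2$ defines a Euclidean norm. For $\theta\in\mathbb R^{d_B}$, write $\vartheta=\theta+R^Tl$ and
$$J(m,\theta)=\tfrac12|\theta+R^Tm|^2+m\cdot l-\tfrac12|m|^2 .$$
Completing the square in $m$ gives
$$J(m,\theta)=\bar J(\theta)-\tfrac12\big\|m-l-R\Sigma^{-1}\vartheta\big\|^2, \tag{3.1}$$
where
$$\bar J(\theta)=\tfrac12|l|^2+\tfrac12\vartheta^T\Sigma^{-1}\vartheta=\tfrac12|\theta|^2+\tfrac12(l+R\theta)^T(I-RR^T)^{-1}(l+R\theta). \tag{3.2}$$

Suppose that $\pi$ is adapted to $B$. Integrating out $B^\perp$ gives $\mathbb E[(X_T^\pi)^{1-\gamma}]=\mathbb E[\xi_T]$, where
$$\xi_t=\exp\Big(-\int_0^tR^Tm\cdot dB-\int_0^tJ(m,0)\,ds\Big).$$
If $dV=\mu\,dt+z\cdot dB$, then by Itô's formula the drift of $\xi e^V$ equals $\xi e^V$ times
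$$\mu+\tfrac12|z|^2-m\cdot(l+Rz)+\tfrac12|m|^2=\max_\theta\big(\mu+z\cdot\theta-J(m,\theta)\big). \tag{3.3}$$
When (3.3) is non-positive, the positive process $\xi e^V$ is a supermartingale.

A *scenario* is a process $\theta$, progressively measurable for $B$, such that $\mathcal E(\int\theta\cdot dB)$ is a positive martingale on $[0,T]$. It defines a measure $\mathbb P^\theta$ under which $B^\theta=B-\int\theta\,dt$ is a Brownian motion.

**Proposition 3.1.**

*(i) Every scenario satisfies $(\gamma-1)C_T^*\le\mathbb E^\theta\int_0^T\bar J(\theta)\,dt$.*

*(ii) If $\lambda$ and $\theta$ are bounded and $\pi$ is admissible and adapted to $B$, then $(\gamma-1)C_T(\pi)\le\mathbb E^\theta\int_0^TJ(m,\theta)\,dt$.*

*(iii) Let $\phi\in C^2(D)$ be bounded, and suppose that, for a constant $a$,*
$$\mathcal H\phi:=\mathcal L_y\phi+\tfrac12|\kappa\nabla\phi|^2-\tfrac12|l+R\kappa\nabla\phi|^2\le-a .$$
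*Then $(\gamma-1)C_T^*\ge aT-\operatorname{osc}\phi$.*

*Proof.* (i) Assume that the right-hand side is finite. Choose $\theta^\perp$ to minimize
$$\tfrac12|\theta|^2+\tfrac12|\theta^\perp|^2+\tfrac{\gamma-1}2|\nu|^2,\qquad\text{where }\nu=\lambda+\rho\theta+\bar\rho\theta^\perp .$$
Since $(\gamma-1)^{-1}I+\bar\rho^2=\beta^{-1}(I-RR^T)$, the minimum is $\bar J(\theta)$ by (3.2).

The process $\theta^\perp$ is adapted to $B$. Conditioning on $B$ shows that $Z=\mathcal E(\int\theta\cdot dB)_T\,\mathcal E(\int\theta^\perp\cdot dB^\perp)_T$ is the density of a probability $\mathbb Q$ under which $B$ has the same law as under $\mathbb P^\theta$. Moreover,
$$\mathbb E^{\mathbb Q}\log Z=\tfrac12\mathbb E^\theta\int_0^T\big(|\theta|^2+|\theta^\perp|^2\big)dt .$$
Let $W^{\mathbb Q}$ be the $\mathbb Q$-martingale part of $W$. For any admissible $\pi$, the process $X^\pi\mathcal E(-\int\nu\cdot dW^{\mathbb Q})$ is a positive local $\mathbb Q$-martingale. Hence $\mathbb E^{\mathbb Q}\log X_T^\pi\le\frac12\mathbb E^\theta\int_0^T|\nu|^2dt$. Jensen's inequality gives $(\gamma-1)C_T(\pi)\le\mathbb E^{\mathbb Q}[(\gamma-1)\log X_T^\pi+\log Z]$, and the claim follows.

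(ii) With $L=\int(\theta+R^Tm)\cdot dB^\theta$, we have $\mathbb E[\xi_T]=\mathbb E^\theta\exp(-L_T-\int_0^TJ\,dt)$. For $\delta>0$, the bound $\mathbb E^\theta\mathcal E(\delta L)_T\le1$ implies $\mathbb E^\theta[L_T-\frac\delta2\langle L\rangle_T]\le0$. For small $\delta$, the quantity $J+\frac\delta2|\theta+R^Tm|^2$ is bounded above uniformly in $m$. By Jensen's inequality,
$$-\log\mathbb E[\xi_T]\le\mathbb E^\theta\int_0^T\Big(J+\frac\delta2|\theta+R^Tm|^2\Big)dt .$$
Let $\delta\downarrow0$ and use monotone convergence.

(iii) Take $m=l+R\kappa\nabla\phi$, which is attainable by Assumption 2.1. By (3.3), $\xi_te^{\phi(Y_t)+at}$ is a supermartingale. ∎

Let $u$ be as in Definition 2.2 and put $z=\kappa\nabla\log u$. The drift of $\log u(t,Y_t)$ under $\mathbb P^\theta$ is
$$\Lambda(\theta)=(\theta+\tilde R^Tl)\cdot z-\tfrac12|z|^2+\tfrac c2|l|^2. \tag{3.4}$$
The constant $G$ comes from the following inequality.

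**Proposition 3.2.** *Take the pair $(p_-,\rho)$, and let $m=l+Rz/c_-$ and $s=(1-c_+)/c_-$. Then, for all $l$, $z$ and $\theta$,*
$$J(m,\theta)\ge c_+\bar J(\theta)+s\Lambda(\theta).$$

*Proof.* With $w=z/c_-$, we have
$$2J=|l|^2+|\vartheta+R^TRw|^2-|Rw|^2,\qquad 2s\Lambda=(1-c_+)\big(|l|^2+2\vartheta\cdot w-c_-|w|^2\big).$$
The terms $|l|^2$ cancel in $J-c_+\bar J-s\Lambda$. In an orthonormal eigenbasis of $\Sigma$, with eigenvalues $c_i\in[c_+,c_-]$, expansion gives
$$2(J-c_+\bar J-s\Lambda)=\sum_i\Big[\frac{c_i-c_+}{c_i}(\vartheta_i-c_iw_i)^2+(1-c_+)(c_--c_i)w_i^2\Big]\ge0 .\qquad∎$$

*Proof of Theorem 2.3.* Write $u_t=u(t,Y_t)$ and $\omega=\operatorname{osc}\log u(T,\cdot)$. Multiply $u$ by a constant so that $-\omega\le\log u(T,\cdot)\le0$, and put $A=-\log u_0$.

We first compare $A$ with the optimal value, in the spirit of [FS08]. For $\theta'=z-R^Tl$, formula (3.4) gives
$$\mathcal E\Big(\int\theta'\cdot dB\Big)_t=\frac{u_t}{u_0}\,e^{-\frac{c_-}2\int_0^t|l|^2}\,\mathcal E\Big(-\int R^Tl\cdot dB\Big)_t .$$
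By (2.4), this is a martingale, so $\theta'$ is a scenario. The product of the last two factors is a supermartingale and $u_T\le1$, so $u_t\le1$ for all $t$. Also,
$$\Lambda(\theta')=\tfrac12|z|^2+\tfrac{c_-}2|l|^2\ge c_+\bar J(\theta')\ge0 .$$
Localizing the martingale part of $\log u_t\le0$ gives $\mathbb E^{\theta'}\int_0^T\Lambda(\theta')\,dt\le A$. Proposition 3.1(i) now yields
$$c_+(\gamma-1)C_T^*\le A. \tag{3.5}$$

Next, let $\xi$ belong to $\pi^u$. By Proposition 3.2 and (3.3), $\xi_tu_t^s$ is a supermartingale. Therefore
$$\mathbb E[\xi_T\mid\mathcal F_t^B]\le e^{s\omega}\xi_tu_t^s .$$
By martingale representation, the left-hand side equals $\mathbb E[\xi_T]\,\mathcal E(\int\theta\cdot dB)_t$ for some scenario $\theta$. Taking logarithms, we obtain
$$(\gamma-1)C_T(\pi^u)\ge s(A-\omega)+\int_0^t\big(J(m,\theta)-s\Lambda(\theta)\big)\,dt'+L_t$$
for all $t\le T$, where $L$ is a local $\mathbb P^\theta$-martingale starting at $0$. The integrand is at least $c_+\bar J(\theta)\ge0$. Localization, monotone convergence and Proposition 3.1(i) give
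$$(\gamma-1)C_T(\pi^u)\ge s(A-\omega)+c_+(\gamma-1)C_T^* .$$
Insert (3.5). The theorem follows because $c_+(1+s)=G$ and $s/(\gamma-1)=p_+/(\gamma c_-)\le1$. ∎

## 4 Proof of Theorem 2.6

The markets have a strip without risk premium, which the first factor tends to leave. Inside the strip we place a patch where this factor is hard to hedge. The patch moves in the direction of the second factor. An investor who knows which way it moves can hedge that motion, and then loses almost nothing because of the patch. The direction is invisible to the operators (2.2) and to an observer deep inside the patch.

### 4.1 Construction of the markets

Let $x\in(\frac12,1]$ and $\zeta_0=x-\frac12$. Choose smooth $20$-periodic functions $b$ (odd) and $v$ (even) such that:

- $0\le v\le2\sqrt{\gamma\zeta_0}$, with $v=0$ on $[1,9]$ and $v=2\sqrt{\gamma\zeta_0}$ on $[0,\frac12]\cup[\frac{19}2,10]$;
- $b\le-x$ on $[\frac12,7]$, and $b\le-\sqrt{2\zeta_0}$ on $[7,\frac{19}2]$;
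- $b=-\sqrt\gamma$ on $[1,2]\cup[6,7]$, $b=-x$ on $[3,5]$, and $b=-\sqrt{2\zeta_0}$ on $[8,9]$.

Since $x^2-2\zeta_0=(1-x)^2$, we have
$$b^2+v^2/\gamma\ge2\zeta_0\ \text{ on }\mathbb R,\quad\text{strictly on }[0,5]\text{ if }x<1. \tag{4.1}$$
In this section $x=1$. Other values are used in Section 5.

Let $e_\pm$ be orthonormal eigenvectors of $\rho^T\rho$ for $p_\pm$. Let $e_0$ be a unit vector orthogonal to both if $d_B\ge3$, and let $e_0=0$ if $d_B=2$. We measure all angles in units of a right angle. Let $e(\varphi)$ be the rotation of $e_+$ by the angle $\varphi$ towards $e_-$, so that $e(0)=e_+$, $e(1)=e_-$ and $e(2)=-e_+$. The function $g(\varphi)=e(\varphi)^T\Sigma e(\varphi)$ is even and $2$-periodic, and increases from $c_+$ to $c_-$ on $[0,1]$.

Fix a unit vector $f\in\mathbb R^{d_W}$ and a large $N$. Let $\varphi$ be a smooth function on $\mathbb R^3$, with bounded derivatives, that vanishes unless $N\le y_1\le7N$. Define a market by
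$$\sigma=I,\quad l=v(y_1/N)f,\quad\kappa=\big[\,e(\varphi)\ \ e(\varphi+1)\ \ e_0\,\big],\quad\alpha=\big(b(y_1/N),0,N\big)^T+\kappa^TR^Tl. \tag{4.2}$$
Since $\varphi=0$ wherever $l\ne0$, all choices of $\varphi$ give twins.

The patch is described by numbers $\varphi_0,\eta$ such that
$$\theta^\circ=e(\varphi_0)+\eta\,e(\varphi_0+1)\quad\text{satisfies}\quad\tfrac12(\theta^\circ)^T\Sigma^{-1}\theta^\circ=a:=\frac1{2c_+}. \tag{4.3}$$
Put $m^\circ=R\Sigma^{-1}\theta^\circ$. For $h\in\mathbb R$, we start from $Y_0=(4N,h,0)$ and use the moving coordinates
$$\hat y=\big(y_1-4N,\ y_2-h-\eta y_3/N\big).$$

**Proposition 4.1.** *Assume (4.3) and let $0<\varepsilon<1/6$. There is an $r_0\in(0,\frac14]$ such that, for all large $N$ and all $h$, one can choose $\varphi$ with the following properties.*

*(i) $\varphi=\varphi_0$ on $\{|\hat y|\le2r_0N\}$.*

*(ii) $(\gamma-1)C_T^*\ge(a-3\varepsilon)T$ for $T\ge T_0$, where $T_0$ does not depend on $h$.*

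*(iii) There is a scenario $\theta$ under which*
$$d\hat Y^1=-\frac{\tanh\hat Y^1}{\sqrt N}dt+dZ^1,\quad d\hat Y^2=-\frac{\tanh\hat Y^2}{\sqrt N}dt+dZ^2-\frac\eta NdZ^3,\quad dY^3=N\,dt+dZ^3, \tag{4.4}$$
*where $Z$ is a Brownian motion with covariance $\kappa^T\kappa$. For every $T$, the expected fraction of $[0,T]$ spent in the* core *$\{|\hat y|\le r_0N\}$ is at least $1-\varepsilon$. Every admissible portfolio adapted to $B$ satisfies*
$$(\gamma-1)C_T(\pi)\le(a+\varepsilon)T-\frac{1-\varepsilon}2\,\mathbb E^\theta\int_0^T\|m_t-m^\circ\|^2\,\mathbf 1_{\{|\hat Y_t|\le r_0N\}}\,dt. \tag{4.5}$$

*Proof.* (i) For $w\in\mathbb R^2\setminus\{0\}$, define
$$H(\varphi,w)=\tfrac12g(\varphi+\arg w)|w|^2-w_1-\eta w_2\ \ge\ H_0(w)=\tfrac{c_+}2|w|^2-w_1-\eta w_2 .$$
Let $w_{\rm out}=(1/c_+,0)$. Let $w_{\rm in}$ be the coordinate vector of $\Sigma^{-1}\theta^\circ$ in the basis $e(\varphi_0),e(\varphi_0+1)$. Then
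$$H_0(w_{\rm out})=H(\varphi_0,w_{\rm in})=-a .$$
The open disc $U=\{H_0<-a+\varepsilon\}$ therefore contains the segment from $w_{\rm out}$ to $w_{\rm in}$. It does not contain $0$, so $\arg$ has a smooth branch on $U$ with $\arg w_{\rm out}=0$.

We join the two gradients by a localized laminate, a standard device in the calculus of variations (see [Mül99]). All cutoffs below are smooth with values in $[0,1]$. Take a cutoff $\omega_0$ that is supported in $\{|\cdot|<\frac12\}\subset\mathbb R^2$ and equals $1$ near $0$. Take a bounded smooth $F_0$ on $\mathbb R$ that is the identity near $0$ and satisfies $0\le F_0'\le1$. Set
$$F(s)=\delta\,\omega_0(s)\,F_0\big((w_{\rm in}-w_{\rm out})\cdot s/\delta\big),\qquad w=w_{\rm out}+\nabla F .$$
The values of $w$ lie within $O(\delta)$ of the segment, so we may fix $\delta$ such that they lie in $U$. Near $0$ we have $w=w_{\rm in}$. Let $\omega_1$ be a cutoff that is supported in this neighbourhood and equals $1$ on a disc $\{|\cdot|\le2r_0\}$.

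Write $\varphi_0+\arg w_{\rm in}=2j+\varphi_1$ with $j\in\mathbb Z$ and $|\varphi_1|\le1$. Let $\omega_2$ be a cutoff on $\mathbb R$ that is supported in $[1,7]$ and equals $1$ on $[2,6]$. Then
$$\varphi(y)=2j\,\omega_2(y_1/N)+(\varphi_1\omega_1-\arg w)(\hat y/N)$$
is allowed in (4.2) and satisfies (i).

(ii) Consider
$$\phi(y)=-N\int_0^{y_1/N}\frac{b(s)}{g(2j\omega_2(s))}\,ds+NF(\hat y/N).$$
This function is bounded, uniformly in $h$, because $b$ is odd and periodic and $\omega_2$ has compact support. Its second derivatives and $\partial_3\phi$ are $O(1/N)$. By (4.2),
$$\mathcal H\phi=b\,\partial_1\phi+N\partial_3\phi+\tfrac12(\kappa\nabla\phi)^T\Sigma\,\kappa\nabla\phi-\tfrac12v^2+O(1/N).$$

On $\{|\hat y|\ge N/2\}$, this equals
$$-\frac{b^2}{2g(2j\omega_2)}-\frac{v^2}2+O(1/N).$$
Where $g(2j\omega_2)=c_+$, the main term is at most $-a$ by (4.1) and $c_+\ge1/\gamma$. Elsewhere $b^2=\gamma$ and $g\le1$, so the main term is at most $-\gamma/2\le-a$.

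On $\{|\hat y|<N/2\}$ we have $b=-1$, $v=0$, $(\partial_1\phi,\partial_2\phi)=w$ and $N\partial_3\phi=-\eta w_2$. Moreover, $\kappa\nabla\phi=|w|\,e(\varphi+\arg w)+O(1/N)$. Thus
$$\mathcal H\phi=H(\varphi,w)+O(1/N),\qquad g(\varphi+\arg w)=g(\varphi_1\omega_1).$$
Where $\omega_1=0$, this gives $H(\varphi,w)=H_0(w)<-a+\varepsilon$. Where $\omega_1\ne0$, we have $w=w_{\rm in}$ and $g(\varphi_1\omega_1)\le g(\varphi_1)$, so $H(\varphi,w)\le H(\varphi_0,w_{\rm in})=-a$.

Hence $\mathcal H\phi\le-a+2\varepsilon$ everywhere for large $N$, and Proposition 3.1(iii) applies.

(iii) Define $\theta$ by
$$\theta+R^Tl=\Big(-b(Y^1/N)-\frac{\tanh\hat Y^1}{\sqrt N}\Big)e(\varphi)+\Big(\eta-\frac{\tanh\hat Y^2}{\sqrt N}\Big)e(\varphi+1).$$
It is bounded uniformly in $N$, and (4.4) holds with $Z=\int\kappa^TdB^\theta$. Since $\hat Y_0=0$, Itô's formula for $|\hat Y|^2$ gives
$$\frac2{\sqrt N}\,\mathbb E^\theta\int_0^T\sum_{i=1}^2\hat Y^i\tanh\hat Y^i\,dt\le(2+\eta^2)T. \tag{4.6}$$
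So the expected fraction of time outside the core is $O(N^{-1/2})$, uniformly in $T$. There we use $J\le\bar J(\theta)=O(1)$.

In the core, $l=0$ and $\theta=\theta^\circ+O(N^{-1/2})$. By (3.1), (4.3) and Young's inequality,
$$J(m,\theta)\le a-\tfrac{1-\varepsilon}2\|m-m^\circ\|^2+O(N^{-1/2})$$
there, uniformly in $m$. Proposition 3.1(ii) now gives (4.5). ∎

### 4.2 Hiding the direction of the patch

The remaining step is a two-point argument of the kind used for lower bounds in statistics [LeC73].

*Proof of Theorem 2.6.* Take $\varphi_0=1$ and $\eta=\mp\eta_0$, where $\eta_0=(1-c_+/c_-)^{1/2}$. Then $\theta^\circ_\pm=e_-\pm\eta_0e_+$ satisfy (4.3), and
$$m^\circ_\pm=\frac{Re_-}{c_-}\pm\frac{\eta_0Re_+}{c_+}.$$
We have $\|Re_+\|^2=c_+(1-c_+)$ and $1-G=\eta_0^2(1-c_+)$. The parallelogram identity therefore gives, for every $m$,
$$\frac12\sum_\pm\|m-m_\pm^\circ\|^2=2a(1-G)+\Big\|m-\frac{Re_-}{c_-}\Big\|^2. \tag{4.7}$$

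Our family consists of the markets of Proposition 4.1 for both signs and all $h\in\mathbb R$, with a common $N$. We take $N$ so large that $\varphi=1$ within distance $r$ of each core.

Fix a rule and $T\ge T_0$. Let $m(t,y)$ be its output, in the normalization of Section 3, in the twin market with $\varphi=\omega_2(y_1/N)$. By Definition 2.5, the rule uses this same function on the core of every market in the family.

For each sign, draw $t$ and $h$ independently and uniformly from $[0,T]$ and $[-M,M]$. Let $\mu_\pm$ be the resulting law of $(t,Y_t)$ under the scenario of Proposition 4.1(iii). By (4.4), the law of $(Y^1,Y^2-h,Y^3)$ does not depend on $h$. Hence the total variation distance between $\mu_\pm$ and the law of $(t,Y^1_t,h,Y^3_t)$ is at most
$$\mathbb E\min\{1,\ |Y_t^2-h|/(2M)\},$$
which tends to $0$ as $M\to\infty$. Again by (4.4), the law of $(Y^1,Y^3)$ does not depend on the sign. Thus $\mu_+\wedge\mu_-$ has mass at least $1-\varepsilon$ for large $M$.

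Let $\mu'_\pm\le\mu_\pm$ be the part coming from the event that $Y_t$ is in the core. Each has mass at least $1-\varepsilon$, so $\mu'_+\wedge\mu'_-$ has mass at least $1-3\varepsilon$. By (4.7),
$$\frac12\sum_\pm\int\|m-m^\circ_\pm\|^2\,d\mu'_\pm\ge2a(1-G)(1-3\varepsilon).$$
So for some sign and some $h$, the expectation in (4.5) is at least $2a(1-G)(1-3\varepsilon)T$. In that market,
$$\frac{(\gamma-1)C_T(\pi)}T\le a+\varepsilon-(1-\varepsilon)(1-3\varepsilon)\,a(1-G),\qquad\frac{(\gamma-1)C_T^*}T\ge a-3\varepsilon .$$
Both bounds are positive, and their ratio tends to $G$ as $\varepsilon\downarrow0$. ∎

## 5 Proof of Theorem 2.9

### 5.1 Preliminaries on the principal eigenfunction

Let $x\in(\frac12,1]$, let $b,v$ be as in Section 4.1, and let $c\in[1/\gamma,1]$. On $20N$-periodic functions of one variable, consider
$$\mathcal A=\tfrac12\partial^2+b(y/N)\,\partial-\tfrac c2\,v(y/N)^2 .$$
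Let $\psi_N>0$ be its principal eigenfunction, with eigenvalue $\zeta_N$.

**Proposition 5.1.** *As $N\to\infty$, $(\log\psi_N)'\to1$ uniformly on $\{|y-4N|\le N/2\}$. For fixed $N$, $(\log e^{\tau\mathcal A}1)'\to(\log\psi_N)'$ uniformly as $\tau\to\infty$.*

*Proof.* Multiplication by the even periodic function $\exp\int_0^yb(s/N)\,ds$ conjugates $\mathcal A$ to the self-adjoint operator $\frac12\partial^2-V_N$, where
$$V_N(y)=\tfrac12\big(b^2+cv^2+b'/N\big)(y/N).$$
The second assertion follows from the eigenfunction expansion of this operator, whose top eigenvalue is simple.

By (4.1), $V_N\ge\zeta_0-O(1/N)$, while $V_N=\zeta_0$ on $[8N,9N]$. The Rayleigh formula thus gives $\zeta_N\to-\zeta_0$.

Let $\chi$ be the conjugated eigenfunction. It is even, so $\chi'(0)=0$. On $[3N,5N]$, the function $\varsigma=\chi'/\chi$ satisfies $(\log\psi_N)'=\varsigma+x$ and
$$\varsigma'=\upsilon_N-\varsigma^2,\qquad\upsilon_N=x^2+2\zeta_N\to(1-x)^2 .$$
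Fix $\upsilon>1-x$. For large $N$, comparison with the solutions of $\varsigma'=\upsilon^2-\varsigma^2$ that blow up at the two endpoints gives $|\varsigma|\le\upsilon\coth(\upsilon N/2)$ on $\{|y-4N|\le N/2\}$. Hence $|\varsigma|\le1-x+o(1)$ there, which settles the case $x=1$.

If $x<1$, then $V_N+\zeta_N>0$ on $[0,5N]$ for large $N$, by (4.1). So $\chi$ is convex there and $\varsigma(3N)\ge0$. Comparison now gives $\varsigma\ge\sqrt{\upsilon_N}\tanh(\sqrt{\upsilon_N}\,N/2)$ on $\{|y-4N|\le N/2\}$, and this bound tends to $1-x$. ∎

### 5.2 Proofs of the three assertions

Put $K=\tilde R/c$ and $K_*=R/c_-$. When the columns of $\tilde\rho$ lie in the range of $\sigma$, the distortion portfolio is $m=l+K\kappa\nabla\log u$. Also, $\Delta=\max_{|e|=1}(|Ke|-Ke\cdot Re)$.

*Proof of Theorem 2.9.* (i) Suppose that the guarantee is at least $G$. In (4.2), choose $f$ orthogonal to $(\rho-\tilde\rho)e_+$. Then $\mathcal L$ acts as $\mathcal A$ on functions of $y_1$, and $u(t,\cdot)=e^{(T-t)\mathcal A}1$. Such an $f$ exists unless $d_W=1$ and $\tilde\rho\ne\rho$. In that case $\tilde\rho=0$, so $K=0$, the function $u$ plays no role, and any $f$ will do.

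By Proposition 5.1, for large $N$ the value of $m$ on the core is arbitrarily close to $Ke(\varphi_0)$, except during a final time interval whose length does not depend on $T$. Insert this in (4.5), and compare with Proposition 4.1(ii) through $C_T(\pi)\ge GC_T^*$. Letting $T\to\infty$, then $N\to\infty$, and then $\varepsilon\downarrow0$, we obtain
$$\mathcal R_K(\varphi_0,\eta):=\big\|Ke(\varphi_0)-m^\circ\big\|^2\le2a(1-G)\quad\text{whenever (4.3) holds.} \tag{5.1}$$
By Theorem 2.3, (5.1) also holds for $K_*$.

Combining (5.1) with (4.7) gives $Ke_-=K_*e_-$. Both $\mathcal R_K$ and $\mathcal R_{K_*}$ then attain the bound in (5.1) at $(\varphi_0,\eta)=(1,-\eta_0)$. Since $\eta_0\ne0$, condition (4.3) defines $\eta$ as a smooth function of $\varphi_0$ near this point. Along this curve, the derivative of $\mathcal R_K-\mathcal R_{K_*}$ must therefore vanish at $\varphi_0=1$.

At that point, $K_*e_--m^\circ=-\eta_0Re_+/c_+$, and the derivative of $e(\cdot)$ is a non-zero multiple of $e_+$. Using $(I-RR^T)Re_+=c_+Re_+$, we conclude that
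$$(K-K_*)e_+\cdot Re_+=0 .$$
If $\tilde\rho=\rho$, this forces $c=c_-$, that is, $p=p_-$. If $\tilde\rho$ is EVE, it gives
$$|Ke_+|\ge|Re_+|/c_->|Re_-|/c_-=|Ke_-|,$$
which is impossible.

(ii) Choose a unit vector $e$ with $|Ke|-Ke\cdot Re>\frac12$. Then $|\frac12+Ke\cdot Re|<|Ke|$. So there is a $\delta>0$ such that, for all $x>\frac12$ close to $\frac12$,
$$\tfrac12(x+Ke\cdot Re)^2-\tfrac12|Ke|^2\le-2\delta. \tag{5.2}$$

Fix such an $x<1$. Take $k=d_B$, $\sigma=I$, and a constant orthogonal $\kappa$ with first column $e$. For any unit vector $f$, let
$$l=v(y_1/N)f,\qquad\alpha=\big(b(y_1/N),0,\dots,0\big)^T+\kappa^T\tilde R^Tl,\qquad Y_0^1=4N .$$
Again $\mathcal L$ acts as $\mathcal A$ on functions of $y_1$. Use the scenario
$$\theta=-\Big(\alpha_1(Y)+\frac{\tanh(Y^1-4N)}{\sqrt N}\Big)e-(I-ee^T)R^TKe,$$
which is bounded uniformly in $N$. As in (4.6), the expected fraction of time with $|Y^1-4N|>N/2$ is $O(N^{-1/2})$.

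At the remaining times, $l=0$ and
$$\theta+R^TKe=(x+Ke\cdot Re)\,e+O(N^{-1/2}).$$
By Proposition 5.1, $m$ is then close to $Ke$ for both portfolios, outside a final time interval of bounded length. Thus $J(m,\theta)$ is close to the left-hand side of (5.2). At all exceptional times we use $J\le\bar J(\theta)=O(1)$. Proposition 3.1(ii) gives $(\gamma-1)C_T(\pi)\le-\delta T$ for a large $N$ and all large $T$.

In this market $|\lambda|^2\le4\gamma\zeta_0/\beta=:\tau^{-2}$. Replace $\alpha$, $\lambda$ and $Y_0$ by $\tau\alpha(\tau\,\cdot)$, $\tau\lambda(\tau\,\cdot)$ and $Y_0/\tau$. The new Sharpe ratio is bounded by $1$. By Brownian scaling, the new wealth at time $T$ has the law of the old wealth at time $\tau^2T$. Hence $(\gamma-1)C_T(\pi)\le-\delta\tau^2T$ for large $T$. As $x\downarrow\frac12$, we have $\tau\to\infty$ while $\delta$ stays fixed.

(iii) Take $m=l+Kz$. For $l=0$, both $J(m,\theta)$ and $\Lambda(\theta)=\theta\cdot z-\frac12|z|^2$ are quadratic forms in $(\theta,z)$. We claim that $J>0$ at the non-trivial zeros of $\Lambda$. This is clear if $z=0$. If $|z|=1$ and $\theta\cdot z=\frac12$, then $\Delta<\frac12$ gives
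$$|\theta+R^TKz|\ge\tfrac12+Kz\cdot Rz>|Kz| ,$$
which proves the claim.

Finsler's lemma [Fin37] states that, if a quadratic form is positive at the non-trivial zeros of a second one, then subtracting a suitable real multiple of the second makes it positive definite. So $J-s\Lambda$ is positive definite for $l=0$ and some $s\in\mathbb R$. It follows that $J-s\Lambda\ge-M'$ for some $M'$, all $(\theta,z)$ and all $|l|\le1$.

By (3.3), $\xi_tu(t,Y_t)^se^{-M't}$ is a supermartingale. Since $u(T,\cdot)=1$ and $e^{-T/2}\le u\le1$, we get $\mathbb E[\xi_T]\le e^{(M'+|s|/2)T}$. ∎

## 6 Discussion of the EVE approximations

We now evaluate the proposals of [ASS18, Section 6], taking the matrix being approximated to be the true one and assuming $p_-<p_+$.

### 6.1 Replacing the matrix

Suppose that $\rho$ has full column rank, and let $\bar s$ be the mean of its singular values. The Frobenius projection is $\tilde\rho=\bar s\,\rho(\rho^T\rho)^{-1/2}$, and (2.5) becomes
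$$\Delta=\frac{\sqrt\beta\,\bar s\,\big(1-\sqrt{\beta p_-}\big)}{1-\beta\bar s^2}.$$
By Theorem 2.9(i), this projection guarantees less than $G$, and so does the projection in any other norm.

### 6.2 Replacing only the parameter

For $\tilde\rho=\rho$, we have
$$\Delta=\frac1{1-\beta p}\,\max_{\beta p_-\le\mu\le\beta p_+}\big(\sqrt\mu-\mu\big).$$
If $\beta p_-\le\frac14\le\beta p_+$, the worst-case rate of loss is therefore finite for $\beta p<\frac12$ and infinite for $\beta p>\frac12$. The midrange and the mean of the eigenvalues never attain the guarantee $G$. The median attains it only when it equals $p_-$.

### 6.3 Examples

Let $\gamma=5$ and let $\rho$ have singular values $0.1,\,0.7,\,0.7$. The pair $(p_-,\rho)$ guarantees $G\approx0.848$. The Frobenius projection has $\Delta\approx0.509$, so it can lose at an arbitrarily large rate.

Let $\gamma=10$ and let $\rho$ have singular values $0.5,\,0.95,\,0.95$. The Frobenius projection, the midrange, the mean and the median give $\Delta\approx0.94,\ 0.52,\ 0.65$ and $1.33$, respectively. All four can lose at an arbitrarily large rate. The smallest eigenvalue still guarantees $G\approx0.385$, and no EVE-based rule guarantees more.
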